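# A Liénard theorem for three and four lags, and Kalman's conjecture for a class of 2-passive Lur'e systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominance analysis shows that the attractors of a 2-dominant Lur'e system are planar, but it does not count them. We count them for two classes of systems. For a cascade of three or four stable first-order lags in negative feedback with a sigmoid (smooth, odd, bounded, with positive slope, concave on the positive half-line), we prove that there is exactly one periodic orbit whenever the slope at the origin exceeds the gain margin. The orbit is hyperbolic and attracts every solution outside a set of codimension two. For strictly proper 2-passive systems of any order with nonpositive high-frequency gain $CB$, we prove Kalman's conjecture in every bounded sector of nonnegative slopes. Both results compare the growth of areas under a time-varying gain with the growth predicted by the root locus.

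## 1 Introduction

Two questions about a linear system in feedback with a static nonlinearity have complete classical answers in the plane. The first is Kalman's [1]: if every constant gain in the range of slopes stabilizes the loop, is the nonlinear loop globally stable? The answer is yes up to order three and no from order four [2, 3]. The second concerns the loop after it loses stability: is the oscillation unique? In the plane this is settled, for odd saturating nonlinearities, by the theorems of Liénard and of Levinson and Smith [4].

Dominance theory [5], which builds on work of R. A. Smith [6], identifies systems of higher order whose asymptotic behavior is planar. Miranda-Villatoro, Forni and Sepulchre [7] gave frequency-domain tests for this property, among them 2-passivity. Their running example is a cascade of three lags in feedback with a hyperbolic tangent. They also pointed out a limitation. Dominance gives no information on the number of limit cycles, and they found a counterexample to Kalman's conjecture to be 2-dominant.

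The theory of cyclic feedback systems has the same limitation. It gives convergence to *some* periodic orbit [8, 9]. The uniqueness results that we know beyond the plane concern step nonlinearities in third-order loops [10, 11], gains close to a Hopf bifurcation [12], and scalar equations with one discrete delay [13, 14]. We know of none that covers the example of [7] for all gains.

This paper proves two results.

* **Uniqueness (Theorem 5.2).** Three or four stable lags in negative feedback with any sigmoid, in the sense of Definition 5.1, have exactly one limit cycle at every gain above the gain margin. There is no restriction on the time constants or on the steepness of the sigmoid.
* **Kalman's conjecture (Theorem 3.2).** The conjecture holds, in bounded sectors of nonnegative slopes, for strictly proper 1-passive and 2-passive systems of any order with $CB\le 0$. The last condition is automatic when the relative degree is at least two.

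The common idea is to study the growth rate of areas as a function of a time-varying gain. Area contraction is a classical tool [15, 16], and sufficient conditions for it are available for Lur'e systems [17]. Here it is tied exactly to the root locus. For the passive systems above, the rate is *monotone* in the gain. For three or four lags, it is at most the rate of the *mean* gain. We then show that the mean slope of a sigmoid along any periodic orbit is below the gain margin. The main step is to prove that the orbit is convex in the $(y,\dot y)$ plane. The same property was recently observed numerically in the Goodwin model [18].

The paper is organized as follows. Section 2 recalls $p$-passivity. Section 3 proves the monotonicity and deduces Kalman's conjecture. Section 4 studies cascades of lags under a time-varying gain, and Section 5 proves uniqueness of the limit cycle. Sections 4 and 5 do not depend on Section 3.

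**Notation.** We write $D=d/dt$, and $\langle\cdot\rangle$ is the mean over a period. The open half-planes are $\mathbb C_+$ and $\mathbb C_-$, and $e_j$ is the $j$-th unit vector. The $p$-th compound $M^{(p)}$ is the matrix of $p\times p$ minors of $M$. Its norm is the product of the $p$ largest singular values of $M$.

## 2 Differential analysis and $p$-passivity

We consider the single-input single-output Lur'e system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-\varphi(y),\tag{1}$$

where $x\in\mathbb R^n$ and $\varphi$ is $C^1$. Its transfer function is $G(s)=C(sI-A)^{-1}B$. The linearization along a solution has the form

$$\dot{\delta x}=(A-k(t)BC)\,\delta x,\qquad \delta y=C\delta x,\tag{2}$$

with $k=\varphi'(y)$. The difference of two solutions also satisfies (2), with $k=\int_0^1\varphi'(y_1+\theta(y_2-y_1))\,d\theta$. We denote the transition matrix of (2) by $\Phi_k(t,s)$.

**Definition 2.1.** The linear system $(A,B,C)$ is *$p$-passive with rate $\lambda\ge0$* if $A_\lambda:=A+\lambda I$ has $p$ eigenvalues in $\mathbb C_+$ and $n-p$ in $\mathbb C_-$, and there is a symmetric $P$ with

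$$A_\lambda^\top P+PA_\lambda\le0,\qquad PB=C^\top.\tag{3}$$

This is the notion of [7], with the degree $p$ read from the spectrum and with poles on the line $\Re s=-\lambda$ excluded. If $(A,B)$ is controllable, the Kalman–Yakubovich–Popov lemma [19] shows that (3) is solvable if and only if

$$\Re\,G(j\omega-\lambda)\ge0\qquad\text{for all }\omega\in\mathbb R.$$

## 3 Kalman's conjecture for 2-passive systems

### 3.1 Volume growth is monotone in the gain

**Theorem 3.1.** Let $(A,B,C)$ be $p$-passive with $p\ge1$ and $CB\le0$, and let $K\ge0$. There is a constant $c$ such that

$$\|\Phi_{k_1}(T,0)^{(p)}\|\le c\,\|\Phi_{k_2}(T,0)^{(p)}\|$$

for all $T\ge0$ and all continuous gains with $0\le k_1\le k_2\le K$ on $[0,T]$.

*Proof of Theorem 3.1.* Replacing $A$ by $A_\lambda$ multiplies both sides by $e^{p\lambda T}$. In this proof $\Phi_k$ therefore refers to

$$\dot z=(A_\lambda-kBC)z,$$

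where $0\le k\le K$ and $k$ is extended by zero outside $[0,T]$. Let $E(t)$ be the space of values at time $t$ of the solutions that decay as $t\to-\infty$. Let $F(t)$ be the corresponding space for $t\to+\infty$. Their dimensions are $p$ and $n-p$. Note that $E(0)$ and $F(T)$ are the unstable and stable subspaces of $A_\lambda$.

*Step 1: reduction to one determinant.* Since $A_\lambda$ has no imaginary eigenvalue, there is a symmetric $Q$ with $A_\lambda^\top Q+QA_\lambda\le-I$. For $V(z)=z^\top(P+\varepsilon Q)z$, (3) gives

$$\dot V\le-2k(Cz)^2-2\varepsilon k(Cz)(B^\top Qz)-\varepsilon|z|^2\le-\varepsilon\big(1-\tfrac12\varepsilon K|QB|^2\big)|z|^2.$$

Fix $\varepsilon>0$ so that $\dot V\le-\frac\varepsilon2|z|^2$. Integrate over $(-\infty,t]$ or over $[t,\infty)$. Since $|z|$ changes by a bounded factor in unit time, there is $c_1>0$, independent of $k$, $T$ and $t$, with

$$V(z)\le-c_1|z|^2\ \text{ on }E(t),\qquad V(z)\ge c_1|z|^2\ \text{ on }F(t).$$

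Hence $E(t)$ and $F(t)$ are complementary, and their angle is uniformly bounded below. Since $V$ decreases, there is also a uniform $c_2>0$ such that $|z(T)|\ge c_2|z(0)|$ on $E$ and $|z(T)|\le|z(0)|/c_2$ on $F$. It follows that $\|\Phi_k(T,0)^{(p)}\|$ equals, up to uniformly bounded factors, the volume expansion of $\Phi_k(T,0)$ on $E(0)$.

Fix an $n\times p$ matrix $U$ with range $E(0)$ and a $p\times n$ matrix $Y$ with kernel $F(T)$, both independent of $k$ and $T$. By the angle bound at time $T$, this volume expansion equals, again up to uniformly bounded factors,

$$\Theta(k):=|\det(Y\Phi_k(T,0)U)|>0.$$

It suffices to prove $\Theta(k_1)\le\Theta(k_2)$.

*Step 2: the derivative of the determinant.* Let $k=k_1+\theta(k_2-k_1)$ with $0\le\theta\le1$. Variation of constants gives

$$\frac{d}{d\theta}\log\Theta(k)=-\int_0^T(k_2-k_1)\,C\Pi(t)B\,dt,\tag{4}$$

where $\Pi(t)=\Phi_k(t,0)U\,[Y\Phi_k(T,0)U]^{-1}\,Y\Phi_k(T,t)$ is the projection onto $E(t)$ along $F(t)$.

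*Step 3: its sign.* The form $z^\top Pz$ is nonincreasing along solutions. It is therefore nonpositive on $E(t)$ and nonnegative on $F(t)$. Put $e=\Pi(t)B\in E(t)$. Then $B-e\in F(t)$, and $PB=C^\top$ gives

$$0\le(B-e)^\top P(B-e)=CB-2Ce+e^\top Pe\le-2Ce.$$

Thus $C\Pi(t)B\le0$, and (4) is nonnegative. ∎

For constant gains, the theorem says that the sum of the $p$ dominant poles moves to the right along the root locus. Its content is that this rule survives arbitrary time variation of the gain.

### 3.2 Global stability

**Theorem 3.2 (Kalman's conjecture).** Let $(A,B,C)$ be 1-passive or 2-passive, with $CB\le0$. Let $0\le K_1\le K_2$, and suppose that $A-K_1BC$ and $A-K_2BC$ are Hurwitz. Then the origin of (1) is globally exponentially stable for every $C^1$ nonlinearity with $\varphi(0)=0$ and $K_1\le\varphi'\le K_2$.

The passage from area contraction to global stability is due to Hartman and Olech [15]. We include a short argument because our contraction estimate is not pointwise in time.

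*Proof of Theorem 3.2.* Apply Theorem 3.1 with $k_2=K_2$. If $p=1$, use also $\|M^{(2)}\|\le\|M\|^2$. We obtain $c,\gamma>0$ such that

$$\|\Phi_k(t,0)^{(2)}\|\le ce^{-\gamma t}\qquad\text{whenever }0\le k(\cdot)\le K_2.\tag{5}$$

Take first a constant $k\in[K_1,K_2]$. By (5), $A-kBC$ has at most one eigenvalue outside $\mathbb C_-$, and such an eigenvalue is real. But $\det(kBC-A)$ is affine in $k$ and positive at both ends of the interval. So $A-kBC$ is Hurwitz.

Let $f$ be the vector field of (1). The origin is locally exponentially stable, with an open basin $\mathcal B$. Moreover $f(x)=(A-\kappa BC)x$ for some $\kappa\in[K_1,K_2]$, so $|f(x)|$ is bounded above and below by positive multiples of $|x|$.

On $\mathcal B$ define

$$\mathcal J(x_0)=\int_0^\infty|f(x(t))|^2dt.$$

This function is $C^1$, because solutions and their variations decay exponentially, locally uniformly in $x_0$. Write $J=\partial f(x(t))$. Both $\dot x$ and any variation $\delta x$ solve (2), and

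$$2\,\dot x^\top J\delta x=\frac d{dt}(\dot x^\top\delta x)+\dot x^\top(J-J^\top)\delta x.$$

Hence

$$\partial\mathcal J(x_0)\,\delta x_0=-f(x_0)^\top\delta x_0+\int_0^\infty\dot x^\top(J-J^\top)\,\delta x\,dt.$$

The integrand is a bounded antisymmetric form, so it is at most a constant times $|\dot x\wedge\delta x|$. By (5), $|\partial\mathcal J(x_0)|\le c'|x_0|$ throughout $\mathcal B$. Integrating along rays, we find

$$\int_0^\infty|x(t)|^2dt\le c''|x_0|^2\tag{6}$$

on the largest open ball around the origin contained in $\mathcal B$.

Suppose that this ball is bounded. By Fatou's lemma, (6) also holds on its boundary. Solutions starting there come arbitrarily close to the origin, so the closed ball lies in the open set $\mathcal B$. This contradicts maximality, and (6) holds on $\mathbb R^n$.

Finally, $w(t)=\int_t^\infty|x|^2$ satisfies $\dot w\le-w/c''$. Since $|\dot x|$ is at most a constant times $|x|$, we also have $|x(t)|^2\le c'''w(t)$. This proves global exponential stability. ∎

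**Corollary 3.3 (No hidden oscillations).** Let $(A,B,C)$ be 2-passive, with $CB\le0$ and $A$ Hurwitz. Let $\varphi(0)=0$ and $0\le\varphi'(y)\le\varphi'(0)$ for all $y$. If the linearization at the origin is Hurwitz, then the origin is globally exponentially stable.

*Proof of Corollary 3.3.* Take $K_1=0$ and $K_2=\varphi'(0)$. ∎

**Example 3.4.** Consider a minimal realization of

$$G(s-\lambda)=-\frac{s}{s^2-2\epsilon_0s+\omega_0^2}+\sum_{i=1}^N\frac{c_i\,s}{s^2+2\epsilon_is+\omega_i^2},$$

with positive parameters, $\lambda>2\epsilon_0$ and $\sum c_i\le1$. This is a stable resonator under positive feedback, with any number of parasitic modes. Each term has nonnegative real part on the imaginary axis, and exactly two poles lie in $\mathbb C_+$. Also $CB=\sum c_i-1\le0$. So Kalman's conjecture holds for $G$, however light the damping and wherever the resonances lie.

## 4 Cascades of lags under a time-varying gain

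From now on $n\in\{3,4\}$ and $G=1/L$, where

$$L(s)=\prod_{i=1}^n(s+\beta_i)=a_4s^4+a_3s^3+a_2s^2+a_1s+a_0,\qquad0<\beta_1\le\dots\le\beta_n.$$

Here $a_4=0$ if $n=3$. A positive constant numerator can be absorbed in $\varphi$. We use the realization

$$y=x_1,\qquad(D+\beta_j)x_j=x_{j+1}\quad(1\le j\le n),\qquad x_{n+1}:=u.\tag{7}$$

Then (1) reads $L(D)y+\varphi(y)=0$, and (2) reads $(L(D)+k)\delta y=0$. We write $\beta_{ij}=\beta_i+\beta_j$.

The crossover frequency $\omega_*$ and the gain margin $K_*$ are given by

$$\omega_*^2=a_1/a_3,\qquad K_*=-L(j\omega_*)=-a_4\omega_*^4+a_2\omega_*^2-a_0.$$

By Routh's criterion, $L+K$ is Hurwitz for $0\le K<K_*$. For $K>K_*$ it has two roots in $\mathbb C_+$ and $n-2$ in $\mathbb C_-$.

### 4.1 The dominant plane

The first lemma is a passivity argument in the manner of [6, 7]. It also covers repeated poles.

**Lemma 4.1.** There is $\lambda>0$ with $\Re L(j\omega-\lambda)\ge0$ for all $\omega$, and with the following property. Let $k$ be continuous, bounded and positive. Let $\delta x$ solve (2), and suppose that $e^{\lambda t}\delta x$ decays exponentially as $t\to-\infty$. Then $\delta x\equiv0$ in each of the following cases:

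1. $\delta y(t_0)=\dot{\delta y}(t_0)=0$ for some $t_0$;
2. $e^{\lambda t}\delta x$ also decays exponentially as $t\to+\infty$.

*Proof of Lemma 4.1.* Choose $\lambda\in[\beta_2,\beta_3]$ with $L'(-\lambda)=0$, in the open interval if $\beta_2<\beta_3$. If $\beta_2<\beta_3$, then $L(-\lambda)>0$, and $L''(-\lambda)<0$ because $\log L$ is strictly concave near $-\lambda$. If $\beta_2=\beta_3$, then $L(-\lambda)=0$ and $L''(-\lambda)=2\prod_{i\ne2,3}(\beta_i-\lambda)\le0$. In both cases

$$L(s-\lambda)=a_4s^4+\ell_3s^3-\ell_2s^2+\ell_0,\qquad\ell_0,\ell_2\ge0.$$

This gives the frequency inequality.

The function $z=e^{\lambda t}\delta y$ satisfies $L(D-\lambda)z+kz=0$. Multiply by $z$ and integrate over $(-\infty,t_0]$, with $t_0=+\infty$ in the second case. Every boundary term contains a factor $z$ or $\dot z$, so

$$\int_{-\infty}^{t_0}\big(a_4\ddot z^2+\ell_2\dot z^2+(\ell_0+k)z^2\big)\,dt=0.$$

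Thus $z$ vanishes on an interval, and $\delta x\equiv0$. ∎

For two solutions $\xi,\hat\xi$ of (2), let $Z=\xi\wedge\hat\xi$, with components $Z_{ij}=\xi_i\hat\xi_j-\xi_j\hat\xi_i$. From (7),

$$(D+\beta_{ij})Z_{ij}=Z_{i+1,j}+Z_{i,j+1}\qquad(1\le i<j\le n),\tag{8}$$

where $Z_{jj}=0$ and $Z_{i,n+1}:=kZ_{1i}$. For $k>0$ this is an irreducible positive system, as is well known for cyclic feedback [20].

**Lemma 4.2.** Let $k$ be continuous, positive and $T$-periodic. Order the Floquet multipliers of (2) so that $|m_1|\ge\dots\ge|m_n|$. Then

$$|m_2|>|m_3|,\qquad|m_3|\le e^{-\lambda T},\qquad m_1m_2=e^{\nu T}$$

for a real number $\nu=\nu(k)>-\beta_{12}$. The plane of solutions associated with $m_1,m_2$ has a basis for which $Z_{ij}(t)>0$ for all $i<j$ and all $t$.

We call this plane the *dominant plane*, and $Z$ refers to it from now on.

*Proof of Lemma 4.2.* The matrix $\Phi_k(T,0)^{(2)}$ is the monodromy matrix of (8), so its entries are positive. Its eigenvalues are the products $m_im_j$ with $i<j$. By the Perron–Frobenius theorem, $m_1m_2>|m_1m_3|$, and the eigenvector for $m_1m_2$ is positive. This eigenvector is the wedge product of a basis of the invariant plane for $m_1,m_2$.

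Positivity for all $t$ follows from (8) and $Z(t+T)=e^{\nu T}Z(t)$. Since $(D+\beta_{12})Z_{12}=Z_{13}>0$, we have $\nu>-\beta_{12}$.

If $|m_3|>e^{-\lambda T}$, a space of solutions of dimension at least three satisfies the decay hypothesis of Lemma 4.1. It contains a nonzero solution with $\delta y(0)=\dot{\delta y}(0)=0$, which is impossible. ∎

### 4.2 The mean gain bounds the growth of areas

Let $\sigma(K)$ be the sum of the two rightmost roots of $L+K$. It is the value of $\nu$ for the constant gain $K>0$, and $\sigma(K)<0$ for $K<K_*$.

**Theorem 4.3.** For $n\in\{3,4\}$ and every continuous, positive, periodic gain $k$,

$$\nu(k)\le\sigma(\langle k\rangle).$$

The proof adapts the classical averaging of the Riccati equation associated with Hill's equation.

*Proof of Theorem 4.3.* The function $r=\dot Z_{12}/Z_{12}$ is periodic, with $r>-\beta_{12}$ and $\langle r\rangle=\nu$. We find a strictly increasing convex function $\mathcal K$ on $(-\beta_{12},\infty)$ such that

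$$\langle k\rangle\ge\langle\mathcal K(r)\rangle,\qquad\text{with equality for constant }k.\tag{9}$$

Then $\mathcal K(\sigma(K))=K$. Jensen's inequality gives $\langle k\rangle\ge\mathcal K(\nu)$, and the theorem follows.

*Order three.* By (8), $\prod_{i<j}(D+\beta_{ij})Z_{12}=kZ_{12}$. Divide by $Z_{12}$ and use

$$\frac{D^2Z_{12}}{Z_{12}}=\dot r+r^2,\qquad\frac{D^3Z_{12}}{Z_{12}}=\ddot r+3r\dot r+r^3.$$

The terms containing derivatives of $r$ have zero mean. So (9) holds with equality for $\mathcal K(r)=\prod_{i<j}(r+\beta_{ij})$, which is strictly increasing and convex for $r>-\beta_{12}$.

*Order four.* Let $\alpha=a_3/4$ and write $L(s-\alpha)=s^4+q_2s^2+q_1s+q_0$. Let $z,\hat z$ be $e^{\alpha t}$ times the outputs of the basis of Lemma 4.2. Put

$$w_{ij}=z^{(i)}\hat z^{(j)}-z^{(j)}\hat z^{(i)},\qquad w=w_{01}=e^{2\alpha t}Z_{12}>0.$$

These functions satisfy

$$\dot w=w_{02},\qquad\dot w_{02}=w_{12}+w_{03},\qquad\dot w_{12}=w_{13},$$

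$$\dot w_{03}=w_{13}-q_2w_{02}-q_1w,\qquad\dot w_{13}=w_{23}-q_2w_{12}+(q_0+k)w,$$

and the Plücker relation $w\,w_{23}=w_{02}w_{13}-w_{03}w_{12}$. Define the periodic functions

$$R=\frac{w_{02}}w=r+2\alpha,\qquad S=\frac{w_{12}}w,\qquad U=\frac{w_{03}}w+q_2,\qquad N=\frac{w_{13}}w.$$

Set $\rho_j=2\alpha-\beta_{1j}$ for $j=2,3,4$. The ordering of the poles gives $R>\rho_2\ge|\rho_j|$. In particular $R>0$, so $\dot I=1-RI$ has a unique periodic solution $I$, and $I>0$.

The derivative of $w_{12}-w_{03}-q_2w$ is $q_1w$. Hence $S-U$ is the periodic solution of $\dot\chi=q_1-R\chi$, which is $q_1I$. Together with the other equations, this gives

$$S-U=q_1I,\qquad S+U=\dot R+R^2+q_2,\qquad q_0+k=\dot N+SU.$$

Taking means,

$$4\langle q_0+k\rangle=\langle\dot R^2\rangle+\langle(R^2+q_2)^2\rangle-q_1^2\langle I^2\rangle.$$

Since $\langle I^2\dot I\rangle=0$, we have $\langle I^2\rangle=\langle RI^3\rangle$. The inequality of arithmetic and geometric means gives $I^2\le\frac23RI^3+\frac13R^{-2}$. Therefore $\langle I^2\rangle\le\langle R^{-2}\rangle$.

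Thus (9) holds with

$$4\mathcal K(r)=(R^2+q_2)^2-\frac{q_1^2}{R^2}-4q_0=\frac1{R^2}\prod_{j=2}^4(R^2-\rho_j^2).$$

The second equality is the factorization of the resolvent cubic of $L(s-\alpha)$. For constant $k$, the function $R$ is constant and $I=1/R$, so (9) is then an equality.

The product formula shows that $\mathcal K$ is strictly increasing. It also gives $2q_2=-\sum\rho_j^2$ and $q_1^2=\prod\rho_j^2$, so

$$4\mathcal K''=12R^2-2\sum_j\rho_j^2-6R^{-4}\prod_j\rho_j^2\ge12R^2-6R^2-6R^2=0.$$

Hence $\mathcal K$ is convex. ∎

## 5 The asymptotic behavior of a cascade with sigmoidal feedback

**Definition 5.1.** A *sigmoid* is an odd, bounded $C^1$ function $\varphi$ such that $\varphi'>0$ and $\varphi'$ is nonincreasing on $[0,\infty)$.

**Theorem 5.2 (Liénard theorem).** Consider the Lur'e system (1) with linear part (7), where $n\in\{3,4\}$, and let $\varphi$ be a sigmoid.

1. If $\varphi'(0)<K_*$, the origin is globally asymptotically stable.
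2. If $\varphi'(0)>K_*$, there is exactly one nonconstant periodic orbit. It is hyperbolic and orbitally exponentially stable. It attracts every solution outside the $(n-2)$-dimensional stable manifold of the origin. Its projection on the $(y,\dot y)$ plane is a strictly convex curve, symmetric about the origin.

In Sections 5.1 and 5.2, $\varphi$ is a sigmoid and $x$ is any nonconstant periodic solution, with least period $T=2h$. We put

$$v=\dot y,\qquad k=\varphi'(y).$$

The velocity $\dot x$ solves (2) with multiplier $1$. By Lemma 4.2 it lies in the dominant plane, so

$$\dot x\wedge Z=0.\tag{10}$$

The other multiplier of that plane is $e^{\nu(k)T}$, and the remaining multipliers lie inside the unit circle.

### 5.1 Periodic orbits are convex

**Lemma 5.3.** After a shift of time, $y(t+h)=-y(t)$, and $y$ increases from $-M$ to $M>0$ on $[0,h]$, with $v>0$ on $(0,h)$. Moreover $\dot x_j(0)>0$ for $2\le j\le n$.

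*Proof of Lemma 5.3.* Apply Lemma 4.1 to differences of periodic solutions and to $\dot x$. It shows that the curve $(y,\dot y)$ is simple, that the curves of distinct periodic orbits are disjoint, and that the zeros of $v$ are simple.

The curve consists of graphs over the $y$-axis, lying alternately above and below that axis. Start at the global minimum of $y$. If the next local minimum were larger, the next upper arc would start under the first one and would end at a smaller maximum. By induction the minima would increase strictly forever, contradicting periodicity. So there is one minimum and one maximum per period.

Since $\langle a_0y+\varphi(y)\rangle=0$, the output changes sign and the curve surrounds the origin. The curve of the solution $-x$ also surrounds the origin, and it encloses the same area. The two curves cannot be disjoint, so the orbits coincide. This gives $y(t+h)=-y(t)$.

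At the minimum, $\dot x_1=0$ and $\dot x_2=\dot v>0$. By (10), $\dot x_j=\dot x_2Z_{1j}/Z_{12}>0$ there. ∎

**Lemma 5.4.** Along the orbit, $\dot v^2-v\ddot v>0$.

*Proof of Lemma 5.4.* The inequality holds at $t=0$ and $t=h$. Suppose that it first fails at $t_0\in(0,h)$. Put

$$\mu=-\dot v(t_0)/v(t_0),\qquad\eta=(D+\mu)v,\qquad b_i=\beta_i-\mu.$$

The ratio $\dot v/v$ decreases strictly on $(0,t_0)$, and $\ddot v(t_0)=\mu^2v(t_0)$. Therefore

$$\eta>0\ \text{ on }[0,t_0),\qquad\eta(t_0)=\dot\eta(t_0)=0,\qquad\ddot\eta(t_0)\ge0.\tag{11}$$

At $t_0$ we have $(\dot x_1,\dot x_2,\dot x_3)=v\,(1,b_1,b_1b_2)$. By (10), the function

$$X:=Z_{23}-b_1Z_{13}+b_1b_2Z_{12}$$

vanishes at $t_0$. We obtain a contradiction for each position of $\mu$.

*Case 1: $\mu\ge\beta_2$.* Here $b_1,b_2\le0$, so $X\ge Z_{23}>0$.

*Case 2: $\mu\le\beta_1$.* Here $0\le b_1\le\dots\le b_n$. Multiply $Z$ by $e^{2\mu t}$. This replaces each $\beta_i$ by $b_i$ in (8) and does not change the sign of $X$.

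The components $Z_{ij}$ with $i\le2$ form a time-invariant triangular system. It is driven, through the equation for $Z_{2n}$, by a positive input $\iota$. This input is $kZ_{12}$ if $n=3$, and $kZ_{12}+Z_{34}$ if $n=4$. Since $\nu>-\beta_{12}$, the contribution of the initial state vanishes as the initial time tends to $-\infty$. Thus

$$X(t)=\int_0^\infty H(s)\,\iota(t-s)\,ds,$$

where $H$ is the impulse response from $\iota$ to $X$. It suffices to show that $H(t)>0$ for $t>0$.

The state response to an impulse is $\xi\wedge\hat\xi$. Here $\xi$ and $\hat\xi$ are the open-loop solutions, with rates $b_i$, that start from $e_2$ and $e_n$. Put $g=\xi_1$ and $\hat g=\hat\xi_3$. Then $g$ is the impulse response of $1/((s+b_1)(s+b_2))$, and $\hat g$ is that of $1/\prod_{i\ge3}(s+b_i)$. Both are positive for $t>0$.

Since $\xi_3=0$, the $13$ and $23$ components of $\xi\wedge\hat\xi$ are $g\hat g$ and $(\dot g+b_1g)\hat g$. The $12$ component follows from (8). Hence

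$$H(t)=\dot g(t)\hat g(t)+b_1b_2\int_0^te^{-(b_1+b_2)(t-s)}g(s)\hat g(s)\,ds.$$

The ratio $\hat g/g$ is nonincreasing. To see this, note that

$$\frac{\dot g}g=-b_1+\frac{b_2-b_1}{e^{(b_2-b_1)t}-1},$$

where the fraction means $1/t$ if $b_1=b_2$. This expression exceeds $-b_3$, which settles $n=3$. It decreases in $b_2$ and, by symmetry, in $b_1$. It is therefore at least the same expression formed with $b_3,b_4$, which settles $n=4$.

It follows that $H\ge(\hat g/g)H_0$, where

$$H_0(t)=g\dot g+b_1b_2\int_0^te^{-(b_1+b_2)(t-s)}g(s)^2\,ds.$$

The differential equation of $g$ gives $(D+b_1+b_2)H_0=\dot g^2$, and $H_0(0)=0$. So $H_0>0$ and $H>0$ for $t>0$. Thus $X(t_0)>0$.

*Case 3: $\beta_1<\mu<\beta_2$.* This case uses the concavity of $\varphi$. Let $c=v(t_0)+\mu y(t_0)$, and define

$$\zeta_1=v+\mu y-c,\qquad\zeta_{j+1}=(D+\beta_j)\zeta_j,\qquad\eta_j=\dot\zeta_j\qquad(1\le j\le n).$$

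Then $\eta_1=\eta$, $\eta_j=(D+\mu)\dot x_j$, and

$$\zeta_{n+1}=-kv-\mu\varphi(y)-a_0c,\qquad\eta_n=\zeta_{n+1}-\beta_n\zeta_n.$$

We claim that

$$\eta_n<0\quad\text{on }[0,t_0].\tag{12}$$

Let $t_c$ be the zero of $y$ in $(0,h)$.

On $[0,\min(t_0,t_c)]$ the output is nonpositive and increasing, so $k$ is nondecreasing. In the sense of Stieltjes measures,

$$d\eta_n+\beta_n\eta_n\,dt=d\zeta_{n+1}=-v\,dk-k\eta\,dt\le0.$$

Since $v(0)=0$, Lemma 5.3 gives $\eta_n(0)=(\mu-\beta_n)\dot x_n(0)<0$. So (12) holds on this interval.

Suppose next that $t_0>t_c$. Then $c>0$, so $\zeta_{n+1}<0$ on $[t_c,t_0]$, and $e^{\beta_nt}\zeta_n$ decreases there. By (11), $\zeta_1$ and its first two derivatives vanish at $t_0$. Hence $\zeta_n(t_0)$ equals $0$ if $n=3$, and equals $\ddot\eta(t_0)\ge0$ if $n=4$. It follows that $\zeta_n\ge0$ on $[t_c,t_0]$. There $\eta_n=\zeta_{n+1}-\beta_n\zeta_n<0$, which proves (12).

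By (11), $\eta_3(t_0)=\ddot\eta(t_0)\ge0$. For $n=3$ this contradicts (12).

For $n=4$, we have $(D+\beta_3)\eta_3=\eta_4<0$, so $\eta_3\ge0$ on $[0,t_0]$. The function $\psi=(D+\beta_2)\eta$ satisfies $(D+\beta_1)\psi=\eta_3\ge0$ and $\psi(t_0)=0$. Thus $\psi(0)\le0$. But Lemma 5.3 gives

$$\psi(0)=\dot x_3(0)+(\mu-\beta_1)\dot x_2(0)>0.$$

This contradiction ends the proof. ∎

### 5.2 Periodic orbits are stable

**Lemma 5.5.** If $\varphi'(0)\ne K_*$, then $\langle k\rangle<K_*$.

*Proof of Lemma 5.5.* We first bound a weighted mean of $k$, using quadratic identities familiar from slope-restricted absolute stability [2]. Multiply $L(D)y+\varphi(y)=0$ by $v$ and take means. This gives $\langle\dot v^2\rangle=\omega_*^2\langle v^2\rangle$. The Cauchy–Schwarz inequality, applied to $\langle\dot v^2\rangle=-\langle v\ddot v\rangle$, then gives $\langle\ddot v^2\rangle\ge\omega_*^4\langle v^2\rangle$. Now multiply $(L(D)+k)v=0$ by $v$ and take means:

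$$\langle kv^2\rangle=-a_4\langle\ddot v^2\rangle+a_2\langle\dot v^2\rangle-a_0\langle v^2\rangle\le K_*\langle v^2\rangle.\tag{13}$$

Convexity allows us to remove the weight. On $[0,h]$ write $v=\mathcal V(y)$. By Lemma 5.4, $\mathcal V'=\dot v/v$ is strictly decreasing. So $\log\mathcal V$ is strictly concave on $(-M,M)$, and

$$W(a):=\mathcal V(a)\mathcal V(-a)$$

is strictly decreasing on $[0,M)$. The distribution of $|y|$ in time is the probability measure

$$dm=\frac1h\Big(\frac1{\mathcal V(a)}+\frac1{\mathcal V(-a)}\Big)\,da,\qquad0\le a<M.$$

Since $\varphi'$ is even,

$$\langle k\rangle=\int\varphi'\,dm,\qquad\langle v^2\rangle=\int W\,dm,\qquad\langle kv^2\rangle=\int\varphi'W\,dm.$$

Both $\varphi'$ and $W$ are nonincreasing. Chebyshev's integral inequality gives $\langle k\rangle\langle v^2\rangle\le\langle kv^2\rangle$, and the inequality is strict unless $\varphi'$ is constant on $[0,M]$. In that case $y$ would be a nonconstant periodic solution of $(L(D)+\varphi'(0))y=0$, which forces $\varphi'(0)=K_*$. So the inequality is strict, and (13) gives the result. ∎

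### 5.3 Uniqueness of the limit cycle

We use the theorem of Mallet-Paret and Smith [8]. It applies to $C^1$ cyclic systems $\dot x_i=f_i(x_i,x_{i+1})$, with indices modulo $n$, in which each $\partial f_i/\partial x_{i+1}$ has a fixed strict sign. It states that the $\omega$-limit set of a bounded solution is a periodic orbit, or consists of equilibria and of orbits whose $\alpha$- and $\omega$-limit sets consist of equilibria.

*Proof of Theorem 5.2.* By Lemma 5.5 and Theorem 4.3, every nonconstant periodic orbit satisfies

$$\nu(k)\le\sigma(\langle k\rangle)<0.$$

All its multipliers except the trivial one lie inside the unit circle. It is therefore hyperbolic and orbitally exponentially stable, and its basin is open.

Every solution is bounded in forward time, since $A$ is Hurwitz and $\varphi$ is bounded. The origin is the only equilibrium, since $a_0y+\varphi(y)$ vanishes only at $y=0$.

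Let $\varphi'(0)<K_*$. The origin is asymptotically stable. By [8], each solution converges to the origin or to a periodic orbit. The basins partition $\mathbb R^n$ into open sets, so the basin of the origin is the whole space.

Let $\varphi'(0)>K_*$. The origin is hyperbolic, with two eigenvalues in $\mathbb C_+$. By Lemma 4.2 the other eigenvalues have real part at most $-\lambda$. This bound is strict because $\Re L(j\omega-\lambda)+\varphi'(0)>0$. Along a homoclinic orbit, $e^{\lambda t}x$ would thus decay exponentially in both time directions. Such an orbit solves (2) with the gain $\varphi(y)/y$, and Lemma 4.1 excludes it.

By [8], every solution outside the stable manifold $W^s$ of the origin converges to a periodic orbit. So the basins of the periodic orbits partition $\mathbb R^n\setminus W^s$ into open sets. The set $W^s$ is a countable union of closed $(n-2)$-discs. It has topological dimension $n-2$, and its complement is therefore nonempty and connected [21, Theorems III 2 and IV 4]. Hence there is exactly one basin. The symmetry and convexity of the orbit are Lemmas 5.3 and 5.4. ∎

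**Example 5.6.** The oscillator studied in [7] is

$$G(s)=\frac1{(s+1)(s+2)(s+3)},\qquad\varphi(y)=a\tanh(by),\qquad a,b>0.$$

Its gain margin is $K_*=60$. The origin is globally asymptotically stable if $ab<60$. If $ab>60$, a single limit cycle attracts every solution outside one curve. This covers the values $a=b=10$ simulated in [7].

For the normalized ladders $1/(s+1)^3$ and $1/(s+1)^4$, the thresholds are $\varphi'(0)=8$ and $\varphi'(0)=4$, for every sigmoid.

**Remark 5.7.** Concavity cannot simply be dropped. Take $\varphi(y)=K_*y+\epsilon\psi(y)$ on a large interval, with $\psi$ odd and smooth. By standard averaging, each simple zero of the describing function of $\psi$ in that range gives a limit cycle for small $\epsilon\ne0$. The case $\varphi'(0)=K_*$ must also be excluded, since a sigmoid that is linear near the origin then has a continuum of periodic orbits.

## 6 Conclusions

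For two classes of Lur'e systems, the root locus determines the global behavior. For strictly proper 2-passive systems of any order with $CB\le0$, area growth is monotone in the gain, and Kalman's conjecture holds in bounded sectors of nonnegative slopes. For three or four lags with sigmoidal feedback, the gain margin separates a globally stable equilibrium from a unique, almost globally attracting limit cycle.

We have not proved uniqueness for five or more lags, for transfer functions with zeros or complex poles, or for asymmetric nonlinearities such as Hill functions. The restriction on the order enters in Lemma 4.1, Theorem 4.3, Lemma 5.4 and inequality (13). Extending the method requires new versions of these four steps.
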